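\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\intr}{\operatorname{int}}

\title{Local minimizers of the Mahler volume:\\ a proof by averaging chords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one elementary proof of two known results on the Mahler volume
$M(K)=|K||K^\circ|$: the Gauss curvature of a local minimizer is zero on every
$\C^2$ part of its boundary, and the symmetric local minimizers in the plane are
parallelograms. Both come from the following concavity property. If the
endpoints of the vertical chords of a convex body move at constant speeds, and
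one vertical hyperplane section through the origin stays fixed, then the volume
is affine and the volume of the polar body is concave. This follows from
Fubini's theorem, and the case of equality takes a few lines.

\medskip
\noindent{\it Keywords:} Convex geometry, Mahler volume, local minimizers,
shadow systems.
\end{abstract}

\section{Introduction and results}

The purpose of this paper is to derive the two theorems of Harrell, Henrot and
Lamboley \cite{HHL} on local minimizers of the Mahler volume from a single
elementary inequality, valid in every dimension and without regularity.

\medskip
\noindent{\bf Notation:}
\medskip

Throughout, $d\geq2$, and a convex body is a compact convex subset of $\R^d$
with nonempty interior. It is symmetric if $K=-K$, and its volume is $|K|$. When
$0\in\intr K$, its polar body and its Mahler volume are
$$K^\circ=\{\xi\in\R^d:\ \xi\cdot p\leq1\ \text{ for all }p\in K\},
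\qquad M(K)=|K||K^\circ|.$$
Without symmetry one considers
$\mathcal P(K)=\min\{M(K-z):z\in\intr K\}$. The minimizing $z$ is the Santal\'o
point of $K$.

\medskip
\noindent{\bf Mahler's conjectures:}
\medskip

These state that the cube minimizes $M$ among symmetric bodies and that the
simplex minimizes $\mathcal P$. Mahler \cite{M} proved both in the plane, where
Reisner \cite{R} settled the symmetric case of equality. Dimension $3$ is
treated in \cite{IS,CLXX}, and proofs in all dimensions were recently announced
in \cite{O}. See \cite{FMZ} for a survey. These statements describe global
minimizers, and none of them is used here.

\medskip
\noindent{\bf Local minimizers:}
\medskip

We prove the following results, which are Theorems 1.1 and 1.2 of \cite{HHL}.

\begin{theorem}\label{th:d}
Let $K\subset\R^d$ be a local minimizer of $M$ among symmetric convex bodies, or
of $\mathcal P$ among all convex bodies. Then the Gauss curvature is zero on
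every relatively open set $\omega\subset\partial K$ of class $\C^2$.
\end{theorem}

\begin{theorem}\label{th:2}
Every local minimizer of $M$ among symmetric convex bodies of $\R^2$ is a
parallelogram.
\end{theorem}

\begin{remark}\label{rem:local}
``Local'' may refer to the Hausdorff distance or, as in \cite{HHL}, to the
$H^1$-distance between support functions. Our competitors converge to $K$ in the
first sense, hence also in the second: when support functions converge
uniformly, their gradients are bounded and converge almost everywhere
\cite[Theorem 24.5]{Ro}. For Theorem \ref{th:d} the competitors even converge in
the $\C^\infty$ sense. They are obtained by writing a small piece of $\omega$ as
a graph and adding to it a small multiple of a fixed $\C^\infty_c$ function
(with the opposite modification in $-\omega$ in the symmetric case).
\end{remark}

A $\C^2$ body has positive curvature at a point farthest from the origin, so
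Theorem \ref{th:d} shows in particular that no local minimizer is of class
$\C^2$.

Stancu \cite{S} excluded $\C^2$ bodies whose curvature is everywhere positive.
Reisner, Sch\"utt and Werner \cite{RSW} used asymptotic estimates of caps to
show that, for the Hausdorff distance, even one point of positive generalized
curvature is excluded (see also \cite{GM}); we do not address that refinement.
In \cite{HHL}, both theorems come from the second variation of $M$ with respect
to the support function. In the plane, the minimizer is first shown to be a
polygon, and a further computation excludes polygons with six or more sides.

The closest earlier argument is that of B\"or\"oczky, Makai, Meyer and Reisner
\cite[Section 6]{BMMR}, which follows \cite[Theorem 15]{MR} and yields Theorem
\ref{th:2}. It rests on the convexity of the reciprocal of the polar volume
along a shadow system \cite{CG,MR}, and on the rigidity theorem
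\cite[Proposition 7]{MR}. The latter requires the equality cases of the
Brunn--Minkowski inequality and of an integral inequality of Ball.

Our observation is that these tools can be dropped if the deformation
\emph{fixes a hyperplane section through the origin}. The polar bodies then have
a common projection, so they can be compared chord by chord. We have not found
this observation in the literature, but three other ingredients are borrowed.
The inclusion $L\subset K^\circ$ below is a variant of the one used by Meyer and
Pajor \cite{MP} for Steiner symmetrization. The tangency argument in the case of
equality is close to \cite[Lemma 8]{MR}. The splitting of a concave function in
Section \ref{sec:2} is the idea of \cite{MR,BMMR}, normalized here so as to fix
the central chord.

Section \ref{sec:d} contains the concavity property and the proof of Theorem
\ref{th:d}. Section \ref{sec:2} deduces Theorem \ref{th:2} from the same
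property.

\section{The $d$-dimensional case}\label{sec:d}

\subsection{A formulation in terms of graphs}

We write points of $\R^d$ as $(x,y)\in\R^{d-1}\times\R$, call the direction
$e_d$ vertical, and set $H=e_1^\perp=\{x_1=0\}$. Let $K$ be a convex body with
$0\in\intr K$, and let $D$ be its projection on $\R^{d-1}$. Then
$$K=\{(x,y):\ x\in D,\ -g(x)\leq y\leq f(x)\}$$
with $f$ and $g$ concave. Given continuous functions $\varphi,\psi$ on $D$, put
$$K_\pm=\{(x,y):\ x\in D,\ -(g\pm\psi)(x)\leq y\leq(f\pm\varphi)(x)\}.$$
We call the pair $(\varphi,\psi)$ \emph{admissible} if
\begin{itemize}
\item[(i)] $K_+$ and $K_-$ are convex bodies with projection $D$, and contain
$0$ in their interior;
\item[(ii)] $\varphi=\psi=0$ where $x_1=0$, so that $K_+\cap H=K_-\cap H$.
\end{itemize}
If $K$ is symmetric, then $g(x)=f(-x)$, and the choice $\psi(x)=\varphi(-x)$
makes $K_\pm$ symmetric too.

We use two textbook facts \cite{Ro,Sc}. First, the orthogonal projection of
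$K^\circ$ on $H$ is the polar of $K\cap H$ within $H$; this is the Hahn--Banach
theorem. Second, in the interior of its domain, a concave function is locally
Lipschitz and differentiable almost everywhere.

\subsection{Concavity of the Mahler volume}

\begin{proposition}\label{prop}
If $(\varphi,\psi)$ is admissible, then
\begin{equation}\label{eq:conc}
M(K)\geq\sqrt{M(K_+)M(K_-)}.
\end{equation}
In case of equality, $\varphi(x)/x_1$ is constant on each of the sets
$\intr D\cap\{x_1>0\}$ and $\intr D\cap\{x_1<0\}$.
\end{proposition}

If $\varphi$ vanishes on $\partial D$, both constants must be zero. This gives
the form in which we use the proposition.

\begin{corollary}\label{cor}
If $(\varphi,\psi)$ is admissible, $\varphi=0$ on $\partial D$ and
$\varphi\not\equiv0$, then $M(K_+)<M(K)$ or $M(K_-)<M(K)$.
\end{corollary}

\begin{proof}[Proof of Proposition \ref{prop}]
\emph{The inequality.} Each vertical chord of $K$ is the average of the chords
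of $K_+$ and $K_-$ on the same line. Let us average the polar bodies in the same
way, but in the direction $e_1$:
$$L=\Big\{\frac{\xi_++\xi_-}{2}:\ \xi_\pm\in K_\pm^\circ,\
\xi_+-\xi_-\in\R e_1\Big\}.$$
This set is compact. By (ii), $K_+^\circ$ and $K_-^\circ$ have the same
projection on $H$, so they meet the same lines parallel to $e_1$. Fubini's
theorem therefore gives
\begin{equation}\label{eq:fub}
|K|=\frac{|K_+|+|K_-|}{2},\qquad |L|=\frac{|K_+^\circ|+|K_-^\circ|}{2}.
\end{equation}
Let $p\in K$ and $\xi\in L$. There are $r,s\in\R$ with $p\pm re_d\in K_\pm$ and
$\xi\pm se_1\in K_\pm^\circ$. Since $e_1\cdot e_d=0$,
$$2\,\xi\cdot p=(\xi+se_1)\cdot(p+re_d)+(\xi-se_1)\cdot(p-re_d)\leq2.$$
Hence $L\subset K^\circ$ and $M(K)\geq|K||L|$. Now \eqref{eq:conc} follows from
\eqref{eq:fub} and the arithmetic-geometric mean inequality.

\smallskip
\emph{The case of equality.} Here the closed subset $L$ of the convex body
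$K^\circ$ has full volume, so $L=K^\circ$. Let $a\in\intr D$, with $a_1\neq0$,
be a point where both concave functions $f\pm\varphi$ are differentiable. A
supporting hyperplane of $K$ at $(a,f(a))$ gives $\xi\in K^\circ$ with
$\xi\cdot(a,f(a))=1$, and $\xi_d\neq0$ because $a\in\intr D$. As $\xi\in L$,
there is $s\in\R$ with $\xi\pm se_1\in K_\pm^\circ$. Testing against the points
$(x,f(x)\pm\varphi(x))\in K_\pm$, we get
$$|sx_1+\xi_d\varphi(x)|\leq1-\xi\cdot(x,f(x))\qquad\text{for all }x\in D.$$
The right-hand side is differentiable at $a$ and has its minimum $0$ there, so
it is $o(|x-a|)$. Dividing by $|\xi_dx_1|$, we see that
$\varphi(x)/x_1=-s/\xi_d+o(|x-a|)$, so the gradient of $\varphi(x)/x_1$ vanishes
at $a$. This holds for almost every $a$. Being locally Lipschitz on each of the
two convex open sets in the statement, $\varphi(x)/x_1$ is constant on each.
\end{proof}

\subsection{Proof of Theorem \ref{th:d}}

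In the nonsymmetric case, we first move the origin to the Santal\'o point of
$K$, so that $\mathcal P(K)=M(K)$.

Suppose that the Gauss curvature is positive at some $p\in\omega$, with outer
normal $\nu$. Choose orthonormal coordinates such that $e_d\cdot\nu>0$ and
$p_1>0$: take $e_d$ close to $\nu$ but not parallel to $p$, and $e_1$ along the
projection of $p$ on $e_d^\perp$. Then $p=(a,f(a))$ with $a\in\intr D$ and
$a_1>0$. Over a small open ball $B\subset\intr D\cap\{x_1>0\}$ centered at $a$,
the graph of $f$ lies in $\omega$, and $f$ is $\C^2$ with negative definite
Hessian.

Take any nonzero $\varphi\in\C^\infty_c(B)$. For small $t>0$, the functions
$f\pm t\varphi$ have negative definite Hessian in $B$ and equal $f$ off the
support of $\varphi$, so they are concave on $D$. They also remain larger than
$-g$ in $B$.

\medskip
\noindent{\bf $\bullet$ Nonsymmetric case:}
The pair $(t\varphi,0)$ is admissible. By Corollary \ref{cor}, for one of the
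two signs we have $\mathcal P(K_\pm)\leq M(K_\pm)<M(K)=\mathcal P(K)$.

\medskip
\noindent{\bf $\bullet$ Symmetric case:}
The pair $(t\varphi,t\varphi(-\,\cdot))$ is admissible and $K_\pm$ are
symmetric. By Corollary \ref{cor}, for one of the two signs we have
$M(K_\pm)<M(K)$.

\medskip
Since $t$ is arbitrarily small, $K$ is not a local minimizer. \qed

\begin{remark}
The proof is complete, and this remark is not used elsewhere. One may prefer to
measure $\C^\infty$-closeness on the support function $h$ of $K$ rather than on
its boundary, and allow only the bodies $L_t$ with support function $h+tv$, $v$
smooth, which are those used in \cite{HHL}. A short argument covers this reading
too. It consists in looking at $K$ from an exterior point, in the spirit of the
convexity of covolume \cite{KT}.

With $p$ and $\nu$ as above, let $z=(1+\varepsilon)p$ and
$\delta(\theta)=z\cdot\theta-h(\theta)\leq\varepsilon h(\theta)$. The
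neighborhood $U=\{\delta>0\}\subset\Sph^{d-1}$ of $\nu$ shrinks to $\nu$ as
$\varepsilon\to0$. Near $\nu$, the function $h$ is $\C^2$ with positive radii of
curvature, and the area element of $\partial K$ is $d\theta/\kappa$, where the
Gauss curvature $\kappa$ is bounded \cite[Section 2.5]{Sc}. Fix a nonzero
$v\in\C^\infty_c(U)$. For small $|t|$, the body $L_t$ is well defined, and the
convex hull $Z$ of $L_t\cup\{z\}$ does not depend on $t$, since its support
function is $\max(h+tv,z\cdot\theta)$. If $q\in\partial K$ has normal
$\theta\in U$, then $z+s(q-z)\in L_t$ forces
$s\geq1-tv(\theta)/\delta(\theta)$. Integration over the rays from $z$ gives
$$|Z|-|L_t|\geq\frac1d\int_U\Big(1-\frac{tv}{\delta}\Big)^d\,
\frac{\delta}{\kappa}\,d\theta,$$
with equality at $t=0$. Since also
$|L_t^\circ|=\frac1d\int_{\Sph^{d-1}}(h+tv)^{-d}d\theta$, we obtain
\begin{align*}
|L_t|+|L_{-t}|&\leq2|K|-\frac{d-1}{\varepsilon}\,t^2
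\int_U\frac{v^2}{h\kappa}\,d\theta,\\
|L_t^\circ|+|L_{-t}^\circ|&=2|K^\circ|+(d+1)\,t^2
\int_U\frac{v^2}{h^{d+2}}\,d\theta+O(t^4).
\end{align*}
If $\varepsilon$ was chosen small enough, the product of the left-hand sides is
less than $4M(K)$ for all small $t\neq0$. Thus $M(L_t)<M(K)$ or
$M(L_{-t})<M(K)$. In the symmetric case one uses $v(\theta)+v(-\theta)$, which
doubles the variations of both volumes.
\end{remark}

\section{The 2-dimensional case}\label{sec:2}

In the plane, no curvature is needed to find an admissible pair. Let $K$ be a
symmetric convex body which is not a parallelogram. To prove Theorem \ref{th:2},
we show that $K$ is not a local minimizer.

After a rotation and a dilation, $K$ lies in the unit disk and contains
$(\pm1,0)$. Then $D=[-1,1]$ and $0\leq f(x)\leq\sqrt{1-x^2}$, so the concave
function $f$ is continuous and vanishes at $\pm1$.

\medskip
\noindent{\bf $\bullet$ Step 1: Splitting the upper boundary.}
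Let $[-1,b]$ and $[c,1]$ be the largest intervals of these forms, possibly
reduced to points, on which $f$ is affine. If $b\geq c$, the graph of $f$ would
consist of at most two segments, and $K$ would be a parallelogram. Hence we can
fix $a\in(b,c)$, and $f$ is affine neither on $[-1,a]$ nor on $[a,1]$.

Let $\ell\geq f$ be affine with $\ell(a)=f(a)$. The concave function $f-\ell$
has its maximum $0$ at $a$, so $(f-\ell)\mathbf 1_{[-1,a]}$ and
$(f-\ell)\mathbf 1_{[a,1]}$ are concave. Subtract from each the affine function
which agrees with it at $\pm1$. We obtain continuous concave functions
$f_1,f_2$ with
$$f=f_1+f_2,\qquad f_1(\pm1)=f_2(\pm1)=0.$$
Neither is affine, so both are positive on $(-1,1)$. They are not proportional,
because $f_2$ is affine on $[-1,a]$ and $f_1$ is not.

\medskip
\noindent{\bf $\bullet$ Step 2: Conclusion.}
The function
$$\varphi=\frac{f_1}{f_1(0)}-\frac{f_2}{f_2(0)}$$
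vanishes at $-1$, $0$ and $1$, but not identically. For
$0<t<\min\{f_1(0),f_2(0)\}$, the functions $f\pm t\varphi$ are combinations of
$f_1$ and $f_2$ with positive coefficients, so they are concave, and positive on
$(-1,1)$. The pair $(t\varphi,t\varphi(-\,\cdot))$ is therefore admissible. By
Corollary \ref{cor}, one of the symmetric bodies $K_\pm$ has a smaller Mahler
volume than $K$. Both are within Hausdorff distance $t\|\varphi\|_\infty$ of
$K$, and $t$ is arbitrarily small. This proves Theorem \ref{th:2}. \qed

\begin{thebibliography}{99}

\bibitem{BMMR} K.~J. B\"or\"oczky, E. Makai Jr., M. Meyer and S. Reisner, On the
volume product of planar polar convex bodies --- lower estimates with stability,
\emph{Studia Sci. Math. Hungar.} 50 (2013), 159--198.

\bibitem{CG} S. Campi and P. Gronchi, On volume product inequalities for convex
sets, \emph{Proc. Amer. Math. Soc.} 134 (2006), 2393--2402.

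\bibitem{CLXX} S. Chen, Y. Li, D. Xi and Z.-F. Xu, The Mahler conjecture in
three dimensions, arXiv:2605.09334.

\bibitem{FMZ} M. Fradelizi, M. Meyer and A. Zvavitch, Volume product,
arXiv:2301.06131.

\bibitem{GM} Y. Gordon and M. Meyer, On the minima of the functional Mahler
product, \emph{Houston J. Math.} 40 (2014), 385--393.

\bibitem{HHL} E.~M. Harrell, A. Henrot and J. Lamboley, On the local minimizers
of the Mahler volume, \emph{J. Convex Anal.} 22 (2015), 809--825;
arXiv:1104.3663.

\bibitem{IS} H. Iriyeh and M. Shibata, Symmetric Mahler's conjecture for the
volume product in the 3-dimensional case, \emph{Duke Math. J.} 169 (2020),
1077--1134.

\bibitem{KT} A. Khovanskii and V. Timorin, On the theory of coconvex bodies,
\emph{Discrete Comput. Geom.} 52 (2014), 806--823.

\bibitem{M} K. Mahler, Ein Minimalproblem f\"ur konvexe Polygone,
\emph{Mathematica (Zutphen) B} 7 (1939), 118--127.

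\bibitem{MP} M. Meyer and A. Pajor, On the Blaschke--Santal\'o inequality,
\emph{Arch. Math.} 55 (1990), 82--93.

\bibitem{MR} M. Meyer and S. Reisner, Shadow systems and volumes of polar convex
bodies, \emph{Mathematika} 53 (2006), 129--148.

\bibitem{O} OpenAI, \emph{The symmetric Mahler conjecture and its equality
cases} and \emph{The Mahler conjecture for general convex bodies}, preprints,
September 2026, \texttt{github.com/openai/math}.

\bibitem{R} S. Reisner, Zonoids with minimal volume-product, \emph{Math. Z.} 192
(1986), 339--346.

\bibitem{RSW} S. Reisner, C. Sch\"utt and E.~M. Werner, Mahler's conjecture and
curvature, \emph{Int. Math. Res. Not.} (2012), 1--16; arXiv:1009.3583.

\bibitem{Ro} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.

\bibitem{Sc} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory},
second edition, Cambridge University Press, 2014.

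\bibitem{S} A. Stancu, Two volume product inequalities and their applications,
\emph{Canad. Math. Bull.} 52 (2009), 464--472.

\end{thebibliography}

\end{document}
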